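# A Homogeneous Path with Primal Length $O(N)$ for Monotone Mixed Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Lin and Yoshise [12], building on [1, 16], gave a homogeneous model for mixed complementarity problems (MCPs) over symmetric cones. Their main theorem provides a bounded path whose accumulation points solve a solvable problem and certify a strongly infeasible one. We show that this path can have infinite length and no limit, and we construct another path for the same model. Let $N$ be the number of primal variables $(x,z,\tau)$. For every continuous monotone map, the new path has the following properties.

- (a) It is interior and bounded, starts at a trivial point, and depends continuously on the map.
- (b) Its primal part stays away from the origin and has length at most $C_0N$, where $C_0$ is an absolute constant. This part therefore converges to a nonzero point, whether the problem is solvable, strongly infeasible or neither.
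- (c) For a solvable problem the whole path converges. The limit gives a solution whose size is within a squared logarithmic factor of the least possible.
- (d) For a strongly infeasible problem the primal limit is a certificate whose margin is within a squared logarithmic factor of the best possible.

Among paths that depend continuously on the map, the order $N$ in (b) is optimal when a fixed fraction of the variables are free.

Central paths converge in semidefinite programming [11], but they can oscillate for smooth convex data [3, 10]. Our counterexample is in the spirit of [10]. The closest recent result is that of Cummins, Santamaria and O'Donoghue [7], who add a proximal term to the homogeneous path equations of quadratic cone programs and analyze the limit points. We also use such a term, but we move its center. Douglas–Rachford iterates are known to converge for homogeneous models of monotone affine problems [13] and of convex minimization [2]. These results do not bound the length independently of the data.

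The center is moved using ideas from nested convex body chasing. Averaging the gradient of a monotone potential is the Steiner point method of [5, 15], and our weighting of scales was suggested by [4]. Chen and Liang [6] recently determined the optimal ratio for nested bodies in every $\ell_p$ norm. Those results do not apply directly, since the origin lies in every cone and we also need continuity in the data. We prove the required selection lemma from scratch, without claiming priority for its multiscale device.

Like the theorem of [12], ours is an existence theorem and gives no iteration bound. For unsolvable problems we prove that the slack variables are bounded, but not that they converge.

## 2 MCPs over symmetric cones

Let $V$ be a Euclidean Jordan algebra of dimension $n$ and rank $r\ge1$, with identity $e$, cone of squares $K$ and inner product $\operatorname{tr}(x\circ y)$; see [9]. Put $C=K\times\Re^m$ and $C^*=K\times\{0\}$. Given $\psi=(\psi_1,\psi_2):C\to V\times\Re^m$, the MCP is
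$$\text{find } p\in C\quad\text{such that}\quad \psi(p)\in C^*,\quad \langle p,\psi(p)\rangle=0 .$$
It is *strongly infeasible* if
$$\delta:=\inf\{\|\psi(p)-c\|:p\in C,\ c\in C^*\}>0 .$$

**Assumption 2.1** *The map $\psi$ is continuous and monotone on $C$.*

We give these maps the topology of locally uniform convergence. The theorem in [12] assumes differentiability, $z$-boundedness and $z$-injectivity, none of which is needed here. Its equilevel monotonicity condition is formally weaker than monotonicity of $\psi$, but it is verified there for monotone $\psi$.

We use three standard facts [8]. A continuous variational inequality on a nonempty compact convex set has a solution. So does a continuous strongly monotone one on a nonempty closed convex set. Finally, by Minty's lemma, $\bar p\in C$ solves the MCP if and only if $\langle\bar p-p,\psi(p)\rangle\le0$ for all $p\in C$.

## 3 A homogeneous model

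Let $X=V\times\Re^m\times\Re$, $N=n+m+1$ and $\nu=r+1$. Write
$$\xi=(u,\tau)=(x,z,\tau)\in\Gamma:=C\times\Re_+,\qquad \eta=(y,0,\kappa)\in\Gamma^*:=C^*\times\Re_+ .$$
Put $\omega=(e,0,1)$ and, for $\xi\in\operatorname{int}\Gamma$, $\xi^{-1}=(x^{-1},0,1/\tau)$. Then $\|\omega\|^2=\langle\xi,\xi^{-1}\rangle=\nu$, and $\|\eta\|\le\langle\omega,\eta\rangle$ on $\Gamma^*$. For $\xi,\xi'\in\operatorname{int}\Gamma$ and $b\in\Gamma^*$,
$$\langle\xi,\xi'^{-1}\rangle\langle\xi',\xi^{-1}\rangle\ge\nu^2,\qquad \langle b,\xi\rangle\,\xi^{-1}-b\in\Gamma^*. \tag{1}$$
Both follow by scaling $(x,\tau)$ to $(e,1)$ with the quadratic representation and comparing eigenvalues.

For $\tau>0$ define
$$\Psi(\xi)=\big(\tau\psi(u/\tau),\,-\langle u,\psi(u/\tau)\rangle\big),\qquad F_{\rm H}(\xi,\eta)=\eta-\Psi(\xi).$$
This is the map of [12], up to the order of the blocks and the sign of the $z$-block. With $p=u/\tau$ and $p'=u'/\tau'$,
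$$\langle\xi,\Psi(\xi)\rangle=0,\qquad \langle\xi,\Psi(\xi')\rangle+\langle\xi',\Psi(\xi)\rangle=-\tau\tau'\langle p-p',\psi(p)-\psi(p')\rangle\le0. \tag{2}$$
In particular, $\Psi$ is monotone.

An *asymptotic solution* is a limit of points of $\operatorname{int}\Gamma\times\operatorname{ri}\Gamma^*$ along which $F_{\rm H}\to0$. By (2), it satisfies $\langle\xi,\eta\rangle=0$. It is *maximally complementary* if, for every asymptotic solution $(\bar\xi,\bar\eta)$, some $\varepsilon>0$ gives $(\xi,\eta)-\varepsilon(\bar\xi,\bar\eta)\in\Gamma\times\Gamma^*$.

For $p\in C$ consider the linear function
$$\ell_p(\xi,\eta)=\langle\xi,\Psi(p,1)\rangle+\langle\eta,(p,1)\rangle=\langle u-\tau p,\psi(p)\rangle+\langle\eta,(p,1)\rangle .$$
Let $\mathcal M$ be the closed convex cone of points of $\Gamma\times\Gamma^*$ at which $\ell_p\le0$ for all $p\in C$.

**Lemma 3.1** *Under Assumption 2.1 the following hold.*

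**(i)** *Every asymptotic solution lies in $\mathcal M$.*

**(ii)** *If $(\xi,\eta)\in\mathcal M$ and $\tau>0$, then $u/\tau$ solves the MCP. If $\bar p$ solves the MCP, then $((\bar p,1),0)\in\mathcal M$.*

**(iii)** *If $(\xi,\eta)\in\mathcal M$ and $\kappa>0$, then $\tau=0$, $\langle u,\psi(p)\rangle\le-\kappa$ on $C$, and $\delta\ge\kappa/\|u\|>0$. If $\delta>0$, then $\mathcal M$ has an element with $\|u\|=1$, $\tau=0$, $y=0$ and $\kappa=\delta$.*

*Proof.* Part (i) follows by taking limits in (2). Part (ii) is Minty's lemma.

For (iii), $\tau>0$ would give $\ell_{u/\tau}\ge\kappa>0$. Hence $\tau=0$ and $\langle u,\psi(p)-c\rangle\le-\kappa$ for all $p\in C$, $c\in C^*$.

Now let $\delta>0$, and let $p_\varepsilon$ solve the MCP for the map $\psi(p)+\varepsilon p$. Then $\varepsilon\|p_\varepsilon\|\ge\delta$, and for $p\in C$,
$$\langle p_\varepsilon-p,\psi(p)\rangle\le\langle p_\varepsilon-p,\psi(p_\varepsilon)\rangle\le-\varepsilon\langle p_\varepsilon-p,p_\varepsilon\rangle .$$
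Divide by $\|p_\varepsilon\|$ and let $\varepsilon\to0$. Any accumulation point $u$ of $p_\varepsilon/\|p_\varepsilon\|$ satisfies $\langle u,\psi(p)\rangle\le-\delta$. ∎

## 4 Main results

Put $L=1+\|\Psi(\omega)\|$ and $\lambda=600\nu L$.

**Theorem 4.1** *There is an absolute constant $C_0$ such that one can assign to every $\psi$ satisfying Assumption 2.1 a continuous path $(\xi(t),\eta(t))\in\operatorname{int}\Gamma\times\operatorname{ri}\Gamma^*$, $t\in(0,1]$, with the following properties.*

**(i)** *For each $t$, the point $(\xi(t),\eta(t))$ depends continuously on $\psi$. We have $\xi(1)=\eta(1)=\omega$ and, along the path,*
$$x\circ y=t^2e,\quad \tau\kappa=t^2,\quad \|F_{\rm H}\|\le\lambda t,\quad \tfrac12\le\|\xi\|\le2\sqrt\nu,\quad \|\eta\|\le5\lambda\nu .$$

**(ii)** *The curve $\xi$ has length at most $C_0N$, and so has a limit $\xi^*=(u^*,\tau^*)\ne0$ as $t\to0$. Every accumulation point of the path as $t\to0$ is a maximally complementary asymptotic solution.*

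**(iii)** *The MCP is solvable if and only if $\tau^*>0$. In that case $\eta(t)$ also converges and $u^*/\tau^*$ is a solution. For every solution $\bar p$,*
$$\|u^*/\tau^*\|\le50R\log_2^2(6R),\qquad R=\sqrt{1+\|\bar p\|^2}.$$

**(iv)** *If the MCP is not strongly infeasible, then $\kappa(t)\to0$. If it is, then $\liminf_{t\to0}\kappa(t)>0$, $u^*\in C$, $\|u^*\|\le1$, and*
$$\langle u^*,\psi(p)\rangle\le-\frac{\delta}{75\log_2^2(8\lambda/\delta)}\qquad(p\in C).$$

By Lemma 3.1(iii), no certificate of norm at most one has margin greater than $\delta$. The outcomes are summarized below.

| | $\kappa(t)\to0$ | $\liminf\kappa(t)>0$ |
|---|---|---|
| $\tau^*=0$ | neither solvable nor strongly infeasible | strongly infeasible |
| $\tau^*>0$ | solvable | impossible |

Continuity in $\psi$ is an essential part of the statement, since without it one could draw a segment to a solution known in advance. With it, the length bound has the right order when $m$ is proportional to $N$.

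**Theorem 4.2** *Fix $K$ and $m\ge1$. Assign to every affine monotone $\psi$ a continuous curve $\xi_\psi:(0,1]\to X$ with $\xi_\psi(1)=\omega$ and $\|\xi_\psi\|\ge\frac12$. Suppose that $\xi_\psi(t)$ is continuous in $\psi$ for each $t$. Suppose also that every accumulation point of $\xi_\psi/\|\xi_\psi\|$ as $t\to0$ is the primal part of an element of $\mathcal M$. Then the supremum over $\psi$ of the length of $\xi_\psi$ is at least $\pi m/4$.*

The path of [12] is defined by $x\circ y=te$, $\tau\kappa=t$ and $F_{\rm H}=tF_{\rm H}(\omega,\omega)$. It cannot serve in Theorem 4.1.

**Proposition 4.3** *For $K=\Re^3_+$ and $m=0$, there is a solvable MCP with a continuously differentiable monotone map for which $x(t)$ has no limit along the path of [12].*

## 5 Proofs

### 5.1 Unit vectors in shrinking cones

Let $\Pi_D$ denote projection onto $D$. Continuity of a family of closed convex sets is meant in the Painlevé–Kuratowski sense, which is equivalent to pointwise continuity of the projections [14, Chapter 4].

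**Lemma 5.1** *Let $\Theta$ be a metric space and $f\in\Re^d$ a unit vector. Let $D(t,\theta)$, $(t,\theta)\in(0,1]\times\Theta$, be a continuous family of closed convex cones in $\Re^d$, increasing in $t$. Assume that none is a linear subspace and that $\langle f,\cdot\rangle\ge0$ on each. Put $D(0,\theta)=\bigcap_{t>0}D(t,\theta)$. Then there are unit vectors $g(t,\theta)\in D(t,\theta)$, $t\in[0,1]$, such that:*

**(i)** *$g$ is continuous on $(0,1]\times\Theta$, and each $g(\cdot,\theta)$ is a continuous curve on $[0,1]$ of length $O(d)$, with an absolute constant;*

**(ii)** *$g(0,\theta)\in\operatorname{ri}D(0,\theta)$;*

**(iii)** *if $\varrho=\max\{\langle f,w\rangle:w\in D(0,\theta),\ \|w\|\le1\}$ is positive, then $\langle f,g(0,\theta)\rangle\ge\varrho/(50\log_2^2(4/\varrho))$.*

*Proof.* We suppress $\theta$ and write $D_t$. "Continuous" refers to both senses in (i).

Let $G$ be a standard Gaussian vector, and let $Z_\sigma$ have density proportional to $\exp(-(d+1)\|z\|/\sigma)$. Then $\mathbb EZ_\sigma=0$ and $\mathbb E\|Z_\sigma\|^2\le\sigma^2$. Differentiating the density shows that, for continuous $h\ge0$ of polynomial growth,
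$$\|\nabla_v\,\mathbb Eh(v+Z_\sigma)\|\le\frac{d+1}{\sigma}\,\mathbb Eh(v+Z_\sigma). \tag{3}$$

**Step 1: potentials.** Choose $J\ge1$ with $2^J\ge d+1$, and put
$$q=40,\quad s_k=q^{-2k},\quad c_k=q^{-3k},\quad \gamma_k=c_k-c_{k+1},\quad W_k=q^{-k-5}.$$
Define
$$\Phi_J^t(v)=\frac{\mathbb E\operatorname{dist}(v+Z_{s_J},D_t)^2}{2c_J},\qquad \Phi_k^t(v)=\min_w\Big\{\mathbb E\Phi_{k+1}^t(w+s_kG)+\frac{\|w-v\|^2}{2\gamma_k}\Big\}\quad(0\le k<J).$$

By the standard properties of Moreau envelopes, $\Phi_k^t$ is convex with a $1/c_k$-Lipschitz gradient, and the minimizer is $w^t=v-\gamma_k\nabla\Phi_k^t(v)$. Consequently $A_k^t(v):=v-c_k\nabla\Phi_k^t(v)$ is nonexpansive, and
$$A_J^t(v)=\mathbb E\Pi_{D_t}(v+Z_{s_J}),\qquad A_k^t(v)=\mathbb EA_{k+1}^t(w^t+s_kG).$$

Downward induction on $k$ shows that $\Phi_k^t$ is nonincreasing in $t$ and nonincreasing along every direction in $D_t$. Since $0\in D_t$, it also gives
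$$0\le\Phi_k^t(v)\le\frac{\|v\|^2}{2c_k}+\sum_{j=k}^{J-1}\frac{d s_j^2}{2c_{j+1}}+\frac{s_J^2}{2c_J}\le\frac{\|v\|^2}{2c_k}+q^3d. \tag{4}$$
Dominated convergence and strong convexity show that the potentials and minimizers are jointly continuous in $(v,t,\theta)$.

**Step 2: old minimizers remain good.** Fix $k<J$, $v$ and $t\le t'$. Put
$$\Lambda=\Phi_{k+1}^t-\Phi_{k+1}^{t'}\ge0,\qquad \Delta=\mathbb E\Lambda(w^{t'}+s_kG).$$
We claim that
$$\Phi_k^t(v)-\Phi_k^{t'}(v)\le2W_k\quad\Longrightarrow\quad \Delta\le4W_k\ \text{ and }\ \|w^t-w^{t'}\|\le s_k. \tag{5}$$

The function $\Lambda$ is nonnegative and has curvature at most $1/c_{k+1}$, so $\|\nabla\Lambda\|^2\le2\Lambda/c_{k+1}$. Put $T=s_k^2/c_{k+1}=q^{3-k}$, and suppose first that $\Delta\le5W_k$. Evaluate $\Lambda$ at $w^{t'}+s_kG$. The Gaussian Poincaré inequality gives
$$\mathbb E\Lambda^2\le\Delta^2+2T\Delta\le3T\Delta .$$
Let $\zeta=\mathbb E\nabla\Lambda=s_k^{-1}\mathbb E[\Lambda G]$. For a unit vector $a$, two applications of Cauchy–Schwarz give
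$$\mathbb E[\Lambda\langle a,G\rangle]\le\Delta^{1/2}(3\,\mathbb E\Lambda^2)^{1/4}.$$
Therefore
$$\gamma_k\|\zeta\|^2\le3c_ks_k^{-2}\Delta\sqrt{T\Delta}\le\frac{3\sqrt5}{q}\Delta\le\Delta .$$

The objective defining $\Phi_k^t(v)$ is $1/\gamma_k$-strongly convex. At $w^{t'}$ it has value $\Phi_k^{t'}(v)+\Delta$ and gradient $\zeta$. Hence
$$\Phi_k^t(v)-\Phi_k^{t'}(v)\ge\Delta/2,\qquad \|w^t-w^{t'}\|^2\le\gamma_k^2\|\zeta\|^2\le\gamma_k\Delta .$$
As the time decreases from $t'$ to $t$, the quantity $\Delta$ grows continuously from $0$. Under the hypothesis of (5), the first inequality prevents it from reaching $5W_k$. Both inequalities thus hold at $t$, and (5) follows because $4\gamma_kW_k\le s_k^2$.

**Step 3: a delayed selection.** Set $S_J^t=A_J^t$. For $k<J$ and fixed $v$, put
$$\varphi(t)=\frac{\Phi_k^t(v)-\Phi_k^1(v)}{W_k},\qquad Y^t(w)=\mathbb ES_{k+1}^t(w+s_kG).$$
For each integer $j$ in the range of $\varphi$, let $w_j$ be the minimizer $w^{t'}$ at a time with $\varphi(t')=j$. The choice of time does not matter, since two ordered strongly convex functions with the same minimum value have the same minimizer. Put $w_{-1}=w_0$. When $\varphi(t)\in[j,j+1]$, define
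$$S_k^t(v)=(j+1-\varphi(t))\,Y^t(w_{j-1})+(\varphi(t)-j)\,Y^t(w_j).$$
The definitions agree at integer values of $\varphi$.

Statement (5) applies to both $w_{j-1}$ and $w_j$. By induction and nonexpansiveness,
$$\|Y^t(w_i)-A_k^t(v)\|\le2s_{k+1}+s_k\le2s_k\quad(i=j-1,j),\qquad \|S_k^t(v)-A_k^t(v)\|\le2s_k. \tag{6}$$
By (4), $\|A_k^t(0)\|$ is bounded in terms of $d$. Thus $S_k^t$ has linear growth, uniformly in $(t,\theta)$.

Joint continuity of $S_k$ also follows by induction. Given a convergent sequence of arguments, pass to a subsequence on which $j$ is constant and the times defining $w_{j-1},w_j$ converge. Their limits define $w_{j-1},w_j$ for the limiting argument, and dominated convergence applies.

We next show that, on every closed time interval $I$,
$$\operatorname{length}_I S_k(v)\le\rho_k\big(\Delta_I\Phi_k(v)+W_k\big), \tag{7}$$
where $\Delta_I$ denotes the absolute change over $I$ and
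$$\rho_J=(d+1)q^{-J},\qquad \rho_k=20\rho_{k+1}+8q^{5-k}.$$

For $k=J$, apply (3) to differences of squared distances and sum over a partition of $I$.

For $k<J$, cover $I$ by at most $\Delta_I\Phi_k(v)/W_k+2$ intervals, on each of which $\varphi$ stays in one $[j,j+1]$. On such an interval, the induction hypothesis and (5) bound the length of each of $Y(w_{j-1})$ and $Y(w_j)$ by
$$\rho_{k+1}(4W_k+W_{k+1})\le5\rho_{k+1}W_k .$$
By (6), these two points are within $4s_k$ of each other, and their weights change monotonically. So the interval contributes at most $10\rho_{k+1}W_k+4s_k$. Summing proves (7).

Now $\rho_0\le(d+1)2^{-J}+16q^5\le1+16q^5$. By (4) and (7), the curve $t\mapsto S_0^t(0)$ has length $O(d)$.

**Step 4: normalization.** Since $Z_{s_J}$ has full support, every linear function that is nonnegative and not identically zero on $D_t$ is positive at $S_J^t(v)$. Averaging preserves this property, so $S_k^t(v)\in\operatorname{ri}D_t$ for all $k$ and all $t\in[0,1]$.

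Let $a\in D_t$. Then $\langle a,\Pi_{D_t}v\rangle\ge\langle a,v\rangle$. Moreover $\langle a,w_i-v\rangle\ge0$, because $\Phi_k^{t'}$ is nonincreasing along $a$ for $t'\ge t$. Induction gives
$$\langle a,S_k^t(v)\rangle\ge\langle a,v\rangle .$$

For $t>0$, choose $v\in D_t$ with $-v\notin D_t$. By Moreau's decomposition, $v+\Pi_{D_t}(-v)$ is a nonzero element of $D_t\cap D_t^*$. Let $a$ be its normalization. For the points $w_i$ used in $S_0^t(0)$,
$$\langle a,S_1^t(w_i+G)\rangle\ge\max\{0,\langle a,G\rangle\}.$$
Taking expectations gives $\|S_0^t(0)\|\ge1/\sqrt{2\pi}$, and this extends to $t=0$ by continuity. Hence $\hat g(t)=S_0^t(0)/\|S_0^t(0)\|$ satisfies (i) and (ii).

**Step 5: the bound (iii).** Put $\varrho(t)=\|\Pi_{D_t}f\|$. This is continuous and monotone in $t$, and $\varrho(0)=\varrho$. For $k\ge0$ let $\sigma_k=2^{-k}/4$ and
$$U_k^t(v)=\tfrac12\mathbb E\|\Pi_{D_t}(v+Z_{\sigma_k})\|^2,\qquad h_k(t)=2^k\nabla U_k^t(f)=2^k\,\mathbb E\Pi_{D_t}(f+Z_{\sigma_k})\in D_t .$$
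Let $\chi_k(t)=\max\{0,1-|k+\log_2\varrho(t)|\}$, with $\chi_k=0$ when $\varrho(t)=0$.

On the interval where $\chi_k>0$ we have $2^{-k-1}<\varrho(t)<2^{1-k}$. There $\|h_k\|\le3$ and $U_k^t(f)\le3\cdot4^{-k}$. The integrand of $U_k^t$ is monotone in $t$, so (3) bounds the length of $h_k$ on this interval by $12(d+1)$. Convexity and Jensen's inequality give
$$\langle f,h_k\rangle\ge2^k\big(U_k^t(f)-U_k^t(0)\big)\ge2^{k-1}\big(\varrho(t)^2-\sigma_k^2\big)\ge\tfrac3{16}\varrho(t).$$

The series $h=\frac16\sum_k(k+1)^{-2}\chi_kh_k$ converges uniformly. Its sum is continuous, lies in $D_t$, has norm at most $\frac12$, and has length $O(d)$. If $\varrho>0$, the $\chi_k(0)$ sum to one and the active indices satisfy $k+1\le\log_2(4/\varrho)$. Hence
$$\langle f,h(0)\rangle\ge\frac{\varrho}{32\log_2^2(4/\varrho)} .$$
Since $\langle f,\hat g\rangle\ge0$, the vector $g=(\hat g+h)/\|\hat g+h\|$ satisfies (i)–(iii). ∎

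### 5.2 Proof of Theorem 4.1

**The cones.** Write $a_\tau$ and $b_\kappa$ for the last coordinates of $a\in\Gamma$ and $b\in\Gamma^*$. Define
$$D(t,\psi)=\big\{(a,b)\in\Gamma\times\Gamma^*:\ \ell_p(a,\lambda b)\le t^2a_\tau\ \text{ for all }p\in C\text{ with }\|p\|\le(\lambda\nu/t)^2\big\}.$$
These closed convex cones increase with $t$, and $D(0,\psi)=\{(a,b):(a,\lambda b)\in\mathcal M\}$.

Let $p^\circ$ solve the variational inequality for $\psi$ on the truncated set of $p$'s. By monotonicity, $\ell_p((p^\circ,1),0)\le0<t^2$ on that set. So $D(t,\psi)$ contains a point with $a_\tau=1$, and is not a subspace.

The maximum over $p$ of $\ell_p(a,\lambda b)-t^2a_\tau$ is convex in $(a,b)$ and jointly continuous in $(a,b,t,\psi)$. This gives outer semicontinuity of $D$. Taking convex combinations with the strictly feasible point just found gives inner semicontinuity.

Apply Lemma 5.1 with $d=2N$ and $\langle f,(a,b)\rangle=(a_\tau+b_\kappa)/\sqrt2$. Write $g(t,\psi)=(a(t),b(t))$. The constraint for $p=(e,0)$ gives $\lambda\|b\|\le\lambda\langle b,\omega\rangle\le L\|a\|$, so $\|a\|\ge0.99$. Put
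$$r_0=\omega-\Psi(\omega),\qquad \alpha=t^2\omega+(1-t^2)a,\qquad \beta=\alpha-t^2r_0/\lambda .$$
Then $\|r_0\|\le\sqrt\nu L$. Since $\langle\omega,a\rangle\ge0$ and $\nu\ge2$, we have $0.8\le\|\alpha\|\le\sqrt\nu$.

**The path.** Define $(\xi,\eta)$ by
$$\eta=t^2\xi^{-1},\qquad \eta-\Psi(\xi)=\lambda(\xi-\beta)=t^2r_0+\lambda(\xi-\alpha). \tag{8}$$

To see that (8) has a unique solution, extend $\Psi|_{\operatorname{int}\Gamma}$ to a maximal monotone map. By continuity, the extension equals $\Psi$ on $\operatorname{int}\Gamma$. The map $\xi\mapsto-t^2\xi^{-1}$ is the subdifferential of $-t^2(\log\det x+\log\tau)$, and has domain $\operatorname{int}\Gamma$. The sum of two maximal monotone maps whose domains share an interior point is maximal monotone, and adding $\lambda I$ to it gives a surjective strongly monotone map [14, Chapter 12]. This proves existence and uniqueness.

At $t=1$ the solution is $\xi=\eta=\omega$. For continuity in $\psi$, insert the solution for $\psi$ into the equation for a nearby map $\psi'$. The residual tends to zero as $\psi'\to\psi$, and strong monotonicity bounds the distance between the solutions by that residual.

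**Length.** Compare (8) at $t$ and $t'$. By (1) and the arithmetic–geometric mean inequality,
$$\langle\xi-\xi',\eta-\eta'\rangle\le\nu(t-t')^2 .$$
Monotonicity of $\Psi$ then gives $\lambda\|\xi-\xi'\|^2\le\lambda\|\xi-\xi'\|\|\beta-\beta'\|+\nu(t-t')^2$, whence
$$\|\xi-\xi'\|\le\|\beta-\beta'\|+\sqrt{\nu/\lambda}\,|t-t'| .$$
So the path is continuous, and
$$\operatorname{length}\xi\le\operatorname{length}a+\sqrt\nu+3\le C_0N .$$

**Bounds.** Pairing (8) with $\xi$ gives $\lambda\langle\xi,\xi-\beta\rangle=\nu t^2$. Thus $\|\xi\|\le\|\beta\|+\sqrt{\nu/\lambda}\le2\sqrt\nu$. By (2), $\langle\omega,\Psi(\xi)\rangle\le2\sqrt\nu(L-1)$. Pairing (8) with $\omega$ now gives $\langle\omega,\eta\rangle\le5\lambda\nu$.

It follows that $\tau=t^2/\kappa\ge t^2/(5\lambda\nu)$, and so $\|u/\tau\|\le(\lambda\nu/t)^2$. We may therefore use the constraint of $D(t,\psi)$ at $p=u/\tau$. After multiplication by $\tau$, it reads
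$$\langle a,\Psi(\xi)\rangle+\lambda\langle b,\xi\rangle\le t^2a_\tau\tau\le2\sqrt\nu\,t^2 .$$
Together with the bound on $\langle\omega,\Psi(\xi)\rangle$, this gives
$$\langle\alpha,\Psi(\xi)\rangle+(1-t^2)\lambda\langle b,\xi\rangle\le2\sqrt\nu Lt^2 .$$

Pair (8) with $\xi-\alpha$, and use $\langle\alpha,\eta\rangle\ge0$ and $\|\xi-\alpha\|\le3\sqrt\nu$. We obtain
$$\lambda\|\xi-\alpha\|^2+(1-t^2)\lambda\langle b,\xi\rangle\le(\nu+2\sqrt\nu L+3\nu L)t^2\le\frac{\lambda t^2}{100}.$$
Both terms on the left are nonnegative. With (1), this yields
$$\|\xi-\alpha\|\le t/10,\qquad \eta-100(1-t^2)b\in\Gamma^*. \tag{9}$$
Hence $\|\xi\|\ge\frac12$ and, by (8), $\|F_{\rm H}\|\le\lambda t$. This proves (i).

**The limit.** By (9), $\xi^*=a(0)$. With $b^*=b(0)$, we have $(\xi^*,\lambda b^*)\in\operatorname{ri}\mathcal M$. Every accumulation point $(\xi^*,\eta^\circ)$ is an asymptotic solution by (i), and satisfies $\eta^\circ-100b^*\in\Gamma^*$ by (9). A sufficiently small multiple of any element of $\mathcal M$ can be subtracted from $(\xi^*,\lambda b^*)$ without leaving $\mathcal M$. Lemma 3.1(i) therefore gives maximal complementarity, which proves (ii).

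If $\tau^*>0$, then $u^*/\tau^*$ is a solution by Lemma 3.1(ii), and $\eta(t)\to\Psi(\xi^*)$. Conversely, let $\bar p$ be a solution. Then $\varrho\ge1/(\sqrt2R)$, and $b^*_\kappa=0$ by Lemma 3.1(iii). Lemma 5.1(iii) gives
$$\tau^*\ge\frac1{50R\log_2^2(6R)} .$$
Since $\|u^*\|\le1$, this proves (iii).

If $\delta=0$, every accumulation point has $\kappa=0$ by Lemma 3.1. If $\delta>0$, then $\tau^*=0$ and $\delta\le\|\psi(e,0)\|\le\lambda$. The element of $\mathcal M$ from Lemma 3.1(iii) shows that $\varrho\ge\delta/(2\lambda)$. Lemma 5.1(iii) gives
$$\lambda b^*_\kappa\ge\frac{\delta}{75\log_2^2(8\lambda/\delta)} .$$
Lemma 3.1(iii), applied to $(\xi^*,\lambda b^*)$, gives the certificate, and (9) gives $\liminf\kappa(t)>0$. ∎

### 5.3 Proof of Theorem 4.2

Consider maps $\psi(x,z)=(x,Az+c)$, where $A$ is symmetric positive semidefinite and $c$ is not orthogonal to $\ker A$. Such a problem has no solution, so $\tau=0$ on $\mathcal M$. The inequalities $\ell_p\le0$ then force $x=0$ and $Az=0$. Thus all accumulation directions of $\xi_\psi$ lie in $\ker A$, regarded as a subspace of $X$.

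Fix $\varepsilon>0$. Start with $A=0$, $c\ne0$, $t_0=1$ and $v_0=\omega/\|\omega\|$. At stage $k=1,\dots,m$ we have:

- times $t_0>\dots>t_{k-1}$;
- orthonormal vectors $v_0,\dots,v_{k-1}$, orthogonal to $\ker A$, with $\dim\ker A=m-k+1$;
- an angle less than $\varepsilon$ between $\xi_\psi(t_i)$ and $v_i$ for every $i<k$.

Choose an accumulation direction $v_k\in\ker A$, and a time $t_k<t_{k-1}$ at which the angle to $v_k$ is less than $\varepsilon$. If $k<m$, replace $A$ by $A+sv_kv_k^T$ with $s>0$, and perturb $c$ so that it is not orthogonal to the new kernel. By continuity in $\psi$, sufficiently small perturbations preserve the finitely many angle inequalities.

For the final map, $\xi_\psi/\|\xi_\psi\|$ has length at least $m(\pi/2-2\varepsilon)$. Since $\|\xi_\psi\|\ge\frac12$, the length of $\xi_\psi$ is at least half of this. ∎

### 5.4 Proof of Proposition 4.3

Take a smooth compactly supported $h$ with $h(1)=0$ and $h'(1)=1$. For small $\varepsilon>0$ put
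$$w(x_1,s)=\frac1{2(1+x_1)}+\varepsilon h(x_1)(1-\cos s),\qquad \phi(x_1,x_2)=x_2^4\,w(x_1,\log x_2),$$
with $\phi(x_1,0)=0$. Then $\phi$ is twice continuously differentiable on $\Re^2_+$. For $x_2>0$, its Hessian is congruent to
$$\begin{pmatrix}w_{11}&4w_1+w_{1s}\\4w_1+w_{1s}&12w+7w_s+w_{ss}\end{pmatrix}.$$
For $\varepsilon=0$ this matrix is positive definite, with determinant $2(1+x_1)^{-4}$. The perturbation is periodic in $s$ and compactly supported in $x_1$, so $\phi$ is convex for small $\varepsilon$. Hence
$$\psi(x)=\Big(\partial_1\phi+\tfrac98x_3,\ \ \partial_2\phi,\ \ \tfrac{17-9x_1}8\Big)$$
is monotone. The point $(1,0,0)$ solves the MCP, and $\psi(e)=e$.

The path equations of [12] become $y=\tau\psi(x/\tau)$ and $t/\tau+3t/\tau=4t$. Thus $\tau=1$ and $x_i\psi_i(x)=t$. With $s=\log x_2$, this gives $0<x_1<17/9$ and
$$t=x_2^4(4w+w_s),\qquad \frac1{x_1}-\frac9{17-9x_1}=\frac{w_1}{4w+w_s}. \tag{10}$$
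For small $\varepsilon$, the factor $4w+w_s$ is bounded below by a positive constant in this range. So $s$ tends continuously to $-\infty$ as $t\to0$.

When $s\in2\pi\mathbb Z$, the second equation in (10) is
$$\frac1{x_1}-\frac9{17-9x_1}+\frac1{4(1+x_1)}=0 .$$
Its left side is strictly decreasing, so its only root is $x_1=1$.

When $s\in\pi+2\pi\mathbb Z$, the second equation in (10) is a different fixed equation in $x_1$. Its two sides are continuous and differ by $2\varepsilon$ at $x_1=1$. At these times $x_1$ therefore lies outside a fixed neighborhood of $1$.

Both cases occur for arbitrarily small $t$. Hence $x_1(t)$ has no limit, and the path has infinite length. ∎
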